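\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{statement}{Statement}
\DeclareMathOperator{\TV}{\mathsf{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dt}{\tilde{\mathcal{D}}}
\newcommand{\Sm}{\mathcal{S}}

\title{Certifying Accuracy under Wasserstein Shifts\\ with One Affine Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumar, Levine, Goldstein and Feizi proved that a model with randomized inputs changes its accuracy by at most $\psi(\epsilon)$ under a Wasserstein shift of size $\epsilon$, where $\psi$ is a concave bound on the total variation between the noise distributions. We give a short proof of their theorem, in full generality, directly from the definitions. We replace $\psi$ by a straight line of positive slope before choosing any coupling. This gives one inequality that holds for every pair of labeled inputs, and the theorem follows by linearity of expectation. The proof needs no existence theorem for optimal couplings, no lemma on agreement of labels, no densities and no convexity of total variation. In place of Jensen's inequality it uses only a tangent line, which we construct.
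\end{abstract}

\section{Introduction}
A deployed model rarely sees the distribution on which it was tested. Lighting changes, sensors age, and an adversary may move a few inputs a long way while leaving the rest alone. Such shifts are better described by an average displacement than by a limit on each displacement. The smallest average displacement that turns a distribution $\D$ into a distribution $\Dt$ is their Wasserstein distance.

Kumar et al.~\cite{KLGF22,KLGF23} showed that adding noise to the input protects any model against shifts of this kind. Let $\bar h$ be the expected score of the noisy model. Suppose that the noise distributions at two inputs a distance $r$ apart differ by at most $\psi(r)$ in total variation, with $\psi$ concave and non-decreasing. Their main theorem says that a shift of size at most $\epsilon$ satisfies
\[
\left|\E_{\D}[\bar h]-\E_{\Dt}[\bar h]\right|\le\psi(\epsilon).
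\]
Their proof selects a coupling of cost at most $\epsilon$ and shows, in a separate lemma, that it preserves labels. It then compares two noise distributions by splitting the input space according to which density is larger, and finishes with Jensen's inequality.

In this note, we obtain the theorem by averaging a single inequality,
\[
|\bar h(\tau_1)-\bar h(\tau_2)|\le a+c\,d(\tau_1,\tau_2),\qquad c>0,
\]
which holds for \emph{all} labeled inputs $\tau_1,\tau_2$. Here $d$ is the transport cost. This simplifies the argument in three places:

\medskip\noindent
\textbf{(i) No coupling is selected.} The right side is affine in $d$, so its infimum over couplings can be read off from the definition of the Wasserstein distance. We need neither a minimizer nor the continuity of $\psi$.

\medskip\noindent
\textbf{(ii) No lemma about labels is needed.} Since $c>0$, the right side is infinite when the labels differ, and such pairs do not have to be excluded.

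\medskip\noindent
\textbf{(iii) No densities appear.} For the remaining pairs, the inequality is the hypothesis on total variation applied to the level sets of the score.

\medskip
Section~\ref{sec:main} states the theorem and compares the proofs. The entire proof is in Appendix~\ref{app:proof}.

\section{Related Work}
Input noise gives certificates for individual predictions~\cite{Lec19,CRK19} and for the adversarial risk of randomized classifiers~\cite{Pin21}. The theorem studied here, which allows the perturbation size to vary between inputs, is Theorem~1 of~\cite{KLGF22}. Our comparisons refer to the proof in that version of the paper.

The shortest earlier argument we know for a bound of this type is due to Polyanskiy and Wu~\cite[Proposition~7]{PW16}, and it predates~\cite{KLGF22}. For additive noise on the real line with a symmetric unimodal density, they bound the total variation between two smoothed distributions by a concave function of the Wasserstein distance. They use convexity of total variation, apply Jensen's inequality and optimize over couplings, and this route adapts to the present setting. A coupling followed by Jensen's inequality is also used for losses with a concave growth bound by Zhang, Yang and Gao~\cite[Remark~3 of the arXiv version]{ZYG25} and by Chu~\cite[Theorem~1]{Chu26}.

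The devices we use are classical. Averaging a pointwise bound that is affine in the cost is the easy direction of Kantorovich duality~\cite{Vil09}. It is also weak duality in Wasserstein robust optimization~\cite{BM19,GK23,ZYG25}, where our slope $c$ is the Lagrange multiplier. The tangent line is the first step of the textbook proof of Jensen's inequality, and affine upper bounds on concave majorants are recorded in~\cite[Lemma~1]{Chu26}. Passing from events to bounded scores through level sets is standard, and appears for smoothing in~\cite{Lec19}. Our contribution is to arrange these devices so that the other steps can be dropped.

\section{Preliminaries and Notations}
\label{sec:prelim}
We keep the notation of~\cite{KLGF22}. Inputs lie in $\X$, labels lie in $\Y$, and $\tau_i=(x_i,y_i)$ denotes a labeled input. The inputs carry a distance function $d_\X$ with values in $[0,\infty]$. We impose no metric axioms and allow infinite values, so the distances that~\cite{KLGF22} builds from image transformations are included. The transport cost forbids changes of label:
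\[
d(\tau_1,\tau_2)=
\begin{cases}
d_\X(x_1,x_2)&\text{if }y_1=y_2,\\
\infty&\text{if }y_1\ne y_2.
\end{cases}
\]
A \emph{coupling} of two distributions $\D,\Dt$ on $\X\times\Y$ is a joint distribution $\gamma$ of $(\tau_1,\tau_2)$ with these marginals, and its \emph{cost} is $\E_\gamma[d]$. For $0\le\epsilon<\infty$, the shift has size at most $\epsilon$ if
\begin{equation}\label{eq:shift}
W_1^d(\D,\Dt):=\inf_\gamma\E_\gamma[d]\le\epsilon.
\end{equation}
Kumar et al.\ take~\eqref{eq:shift} to supply a coupling of cost at most $\epsilon$, for every $\epsilon$. We adopt that reading only for $\epsilon=0$, so our hypothesis is implied by theirs. Appendix~\ref{app:zero} explains the role of this convention.

The noise is given by a distribution $\Sm(x)$ on $\X$ for each input $x$. Write $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. We assume that a concave non-decreasing function $\psi:[0,\infty)\to[0,\infty)$ satisfies
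\begin{equation}\label{eq:tv}
\TV(\Sm(x_1),\Sm(x_2))\le\psi(d_\X(x_1,x_2))
\qquad\text{whenever }d_\X(x_1,x_2)<\infty.
\end{equation}
A \emph{score} is a function $h:\X\times\Y\to[0,1]$, such as the indicator that a classifier is correct. The expected score under noise is
\[
\bar h(x,y)=\E_{x'\sim\Sm(x)}[h(x',y)].
\]
So that these expectations are defined, $h$ and $d$ are measurable and $\Sm$ is a Markov kernel.

\section{Certified Distributional Robustness}
\label{sec:main}
We can now state the certificate.

\begin{theorem}[Kumar, Levine, Goldstein and Feizi]\label{thm:main}
If~\eqref{eq:shift} and~\eqref{eq:tv} hold, then every score $h:\X\times\Y\to[0,1]$ satisfies
\[
\left|\E_{\D}[\bar h]-\E_{\Dt}[\bar h]\right|\le\psi(\epsilon).
\]
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The idea is to put a price on displacement. If the line $a+cr$ lies above $\psi$, then moving a sample changes its expected score by at most $a$, plus $c$ for each unit of distance. However an adversary divides an average budget of $\epsilon$ among the samples, the accuracy changes by at most $a+c\epsilon$. For lines approaching the tangent at $\epsilon$, this bound approaches $\psi(\epsilon)$.

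Table~\ref{tab:compare} lists what each proof must establish or cite. Each of them passes from events to scores and averages over a coupling, so these two steps are not listed. Our only extra step is to let the slope $c$ decrease in the expression $a+c\epsilon$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\hline
&Kumar et al.&Polyanskiy--Wu, adapted&This note\\
\hline
Reaching the infimum&assumed attained&continuity of $\psi$&definition\\
Labels agree almost surely&used&used&not used\\
Splitting by densities&used&not used&not used\\
Convexity of total variation&not used&used&not used\\
Concavity enters through&Jensen&Jensen&a tangent line\\
\hline
\end{tabular}
\caption{Ingredients of three proofs of Theorem~\ref{thm:main} for $\epsilon>0$.}
\label{tab:compare}
\end{table}

Some step like the tangent line must remain, because the theorem contains Jensen's inequality for every concave non-decreasing $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=0$. To see this, take $\X=[0,\infty)$ with its usual distance and a single label. Let $\Sm(x)$ be the Bernoulli distribution with mean $\psi(x)$, and let $h$ be the indicator of $x=1$, so that $\bar h=\psi$. Concavity gives $|\psi(x_1)-\psi(x_2)|\le\psi(|x_1-x_2|)$, which is~\eqref{eq:tv}. If $\D$ is the point mass at $0$ and $\Dt$ is the law of an integrable $T\ge0$, the theorem reads $\E[\psi(T)]\le\psi(\E[T])$.

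\section{Conclusion}
The Wasserstein certificate for input randomization is the average of one affine inequality between pairs of samples. Linearizing before coupling removes the optimal coupling and the label lemma, and level sets remove the densities. The earlier proofs were already elementary, and ours shares their principle of comparing two inputs and then averaging. The gain is that fewer facts have to be proved or cited, and that the theorem is established on arbitrary measurable spaces, where a cheapest coupling may not exist. The numerical bound is unchanged, so all certificates derived from it in~\cite{KLGF22} stay the same.

\begin{thebibliography}{99}
\bibitem{KLGF22}
A.~Kumar, A.~Levine, T.~Goldstein and S.~Feizi.
Certifying model accuracy under distribution shifts. arXiv:2201.12440, 2022.

\bibitem{KLGF23}
A.~Kumar, A.~Levine, T.~Goldstein and S.~Feizi.
Provable robustness against Wasserstein distribution shifts via input randomization. \emph{ICLR}, 2023.

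\bibitem{Lec19}
M.~L\'ecuyer, V.~Atlidakis, R.~Geambasu, D.~Hsu and S.~Jana.
Certified robustness to adversarial examples with differential privacy. \emph{IEEE Symposium on Security and Privacy}, 2019.

\bibitem{CRK19}
J.~Cohen, E.~Rosenfeld and J.~Z.~Kolter.
Certified adversarial robustness via randomized smoothing. \emph{ICML}, 2019.

\bibitem{Pin21}
R.~Pinot et al.
On the robustness of randomized classifiers to adversarial examples. arXiv:2102.10875, 2021.

\bibitem{PW16}
Y.~Polyanskiy and Y.~Wu.
Dissipation of information in channels with input constraints. \emph{IEEE Transactions on Information Theory}, 62(1), 2016. arXiv:1405.3629.

\bibitem{ZYG25}
L.~Zhang, J.~Yang and R.~Gao.
A short and general duality proof for Wasserstein distributionally robust optimization. \emph{Operations Research}, 73(4):2146--2155, 2025. arXiv:2205.00362.

\bibitem{Chu26}
H.~T.~M.~Chu.
Concave certificates: Geometric framework for distributionally robust risk and complexity analysis. arXiv:2601.01311, 2026.

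\bibitem{Vil09}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{BM19}
J.~Blanchet and K.~Murthy.
Quantifying distributional model risk via optimal transport. \emph{Mathematics of Operations Research}, 44(2):565--600, 2019.

\bibitem{GK23}
R.~Gao and A.~Kleywegt.
Distributionally robust stochastic optimization with Wasserstein distance. \emph{Mathematics of Operations Research}, 48(2):603--655, 2023.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\begin{statement}
If~\eqref{eq:shift} and~\eqref{eq:tv} hold, then $\left|\E_{\D}[\bar h]-\E_{\Dt}[\bar h]\right|\le\psi(\epsilon)$ for every score $h$.
\end{statement}

\begin{proof}
Let $\epsilon>0$. Put $b=\sup_{r>\epsilon}\frac{\psi(r)-\psi(\epsilon)}{r-\epsilon}\ge0$ and $a=\psi(\epsilon)-b\epsilon$. Chords of $\psi$ that start at $\epsilon$ have slope at most $b$. By concavity, chords that end at $\epsilon$ have slope at least $b$. Hence $b$ is finite and $\psi(r)\le a+br$ for all $r\ge0$.

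Fix $c>b$. We claim that all pairs $\tau_1,\tau_2$ satisfy
\begin{equation}\label{eq:affine}
|\bar h(\tau_1)-\bar h(\tau_2)|\le a+c\,d(\tau_1,\tau_2).
\end{equation}
Since $c>0$, this is clear if $r=d(\tau_1,\tau_2)$ is infinite. Otherwise $\tau_1$ and $\tau_2$ have a common label $y$; set $A_u=\{x:h(x,y)>u\}$. The formula $\E[Z]=\int_0^1\mathbb{P}(Z>u)\,du$ for $Z\in[0,1]$, followed by~\eqref{eq:tv}, gives
\begin{equation}\label{eq:levels}
|\bar h(\tau_1)-\bar h(\tau_2)|
=\left|\int_0^1\bigl(\Sm(x_1)(A_u)-\Sm(x_2)(A_u)\bigr)\,du\right|
\le\psi(r).
\end{equation}
As $\psi(r)\le a+cr$, the claim follows.

Averaging~\eqref{eq:affine} over any coupling $\gamma$ yields
\[
\left|\E_{\D}[\bar h]-\E_{\Dt}[\bar h]\right|
=\left|\E_\gamma[\bar h(\tau_1)-\bar h(\tau_2)]\right|
\le a+c\,\E_\gamma[d].
\]
By~\eqref{eq:shift}, the infimum of the right side over $\gamma$ is at most $a+c\epsilon$, which tends to $\psi(\epsilon)$ as $c\downarrow b$.

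If $\epsilon=0$, average~\eqref{eq:levels} over a coupling of cost zero, under which $r=0$ almost surely.
\end{proof}

\section{The Convention at Radius Zero}
\label{app:zero}
This appendix is not needed for Theorem~\ref{thm:main}. It records what happens if $W_1^d(\D,\Dt)=0$ but no coupling of cost zero is given.

\paragraph{The bound holds if $\psi$ is continuous at zero.}
Apply the theorem with $\epsilon>0$ and let $\epsilon\downarrow0$. This covers every choice of $\psi$ in the applications of~\cite{KLGF22}.

\paragraph{The bound holds if $d_\X$ is a metric and $\X$ has its Borel $\sigma$-algebra.}
For a nonempty closed set $F\subseteq\X$ and a measurable set $B\subseteq\Y$, let
\[
f_n(x,y)=\max\{0,\,1-n\,d_\X(x,F)\}\,\mathbf{1}\{y\in B\},\qquad n\ge1.
\]
All pairs satisfy $|f_n(\tau_1)-f_n(\tau_2)|\le n\,d(\tau_1,\tau_2)$. Averaging and taking the infimum over couplings gives $\E_\D[f_n]=\E_{\Dt}[f_n]$. Letting $n\to\infty$ gives $\D(F\times B)=\Dt(F\times B)$. These rectangles form a generating $\pi$-system, so $\D=\Dt$.

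\paragraph{The bound can fail otherwise.}
Take a single label and $\X=[0,1)\times\{0,1\}$, with
\[
d_\X\bigl((s,i),(t,j)\bigr)=|s-t|+\mathbf{1}\{s=t,\ i\ne j\}.
\]
Let $\D$ and $\Dt$ be uniform on the copies $i=0$ and $i=1$ respectively. For $0<\eta<1$, sending $(s,0)$ to $((s+\eta)\bmod 1,\,1)$ costs $2\eta(1-\eta)$, so $W_1^d(\D,\Dt)=0$. Points in different copies are at positive distance, so no coupling has cost zero. Let $\Sm(x)$ be the point mass at $x$. Then~\eqref{eq:tv} holds with the concave non-decreasing function $\psi(r)=\mathbf{1}\{r>0\}$. The score $h((s,i),y)=i$ has mean $0$ under $\D$ and mean $1$ under $\Dt$, although $\psi(0)=0$. Thus, for general distance functions, the reading of~\eqref{eq:shift} used in~\cite{KLGF22} cannot be dropped at $\epsilon=0$.

\end{document}
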